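# Learning to Collude under Almost Perfect Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a repeated game in which every player is an adaptive learner of the kind introduced by Matsushima (1998a). She is myopic, has inertia, never experiments, and records each payoff under the signal she observes about her opponents. We assume that she starts with the *true* payoffs and that her forecast is concentrated on the latest signal. The game is an undercutting game, such as the prisoner's dilemma or Bertrand competition.

Suppose that each possible monitoring error has probability of order $\varepsilon$, and that joint errors, including a common false report of the best common action, have probability of order $\rho$. Then, with probability $1-O(\varepsilon^2/\rho)$, all players abandon the maximin action and settle on the best common action, such as the *monopoly price*. This holds for three or more players, and for two when $\rho$ is of order $\varepsilon$.

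The threshold $\varepsilon^2$ is sharp for four or more players who start at the maximin action and face independent errors and a common shock. If the shock has probability $o(\varepsilon^2)$, they settle on the maximin action with probability tending to one.

JEL Classification Numbers: C73, D43, D83.

## 1. Introduction

Several players meet in the same game infinitely many times. Each observes her own payoff and a slightly noisy signal of the others' actions. She keeps a payoff evaluation for every pair of an action and a signal, and revises only the one she has just experienced. In every period she either repeats her action or maximizes her subjective expected payoff.

Matsushima (1998a) studied a single learner of this kind who faces Nature. His Theorem 5 says that, under his Assumptions 1 through 6, she ends up with the *maximin* action, provided that its initial evaluation at some signal is at least the minimal payoff of every other action. The accuracy of the signal plays no role. His Subsection 7.3 proposes to read the state of Nature as an opponent's action.

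One of his assumptions does not survive this reading when the opponent is also a learner. Assumption 6, introduced as a simplification, requires every state to have probability bounded away from zero. An opponent who never experiments violates it. This paper asks how far the maximin theorem extends to that case.

We study *undercutting games*, in which the lowest action is maximin and a higher common action is better for everybody. The players start with the true payoffs and forecast mainly from the latest signal. The answer depends on the *correlation* of their monitoring errors.

Theorem 1 shows that, with almost perfect public monitoring, the players settle on the best common action with probability tending to one. In the prisoner's dilemma this action is strictly dominated. In Bertrand competition it is exactly the monopoly price, for any fixed number of firms. With three or more players, joint errors need only be much more frequent than the square of the individual error rate.

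Theorems 6 and 7 show that this condition cannot be improved. With four or more players who start at the maximin action, independent errors together with a much rarer common shock leave them at that action with probability tending to one.

The reason is as follows. While all players choose the same price, a false signal makes a player record an ordinary payoff under a price profile that did not occur. This erases her knowledge of the gain from undercutting, and a joint error can then move everybody up. To erase her knowledge of the gain from a higher *common* price takes two errors in quick succession: one which makes her raise her price, and one while she is being undercut.

It is known that learners who never experiment *can* stop at a collusive outcome. Sarin (1999) showed this in the prisoner's dilemma for the learners of Sarin and Vahid (1999), who observe no signal. Xu and Zhao (2026) showed, for memoryless Q-learners in a class of two-player games contained in ours, that every symmetric profile can be absorbing without exploration. With vanishing exploration, only the Nash equilibrium is stochastically stable. Matsushima (1998b) studied the misperceptions of a randomly matched individual in games with a coordination property. In contrast with these works, we select the collusive outcome from correct initial evaluations.

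Other routes to collusion have also been established. Hansen, Misra and Pai (2021) and Douglas, Provost and Sundararajan (2026) relied on the synchronized choices of bandit algorithms which ignore their rivals. Baek, Farias and Wu (2026) relied on a misspecified demand model and on the initial exploration. Wang and Wu (2026) obtained stochastically stable outcomes near monopoly for firms with long recall. The closest in spirit is Cho and Williams (2024), in which chance correlation of price shocks leads myopic duopolists into recurrent but temporary collusion. Our players begin with the correct game, their actions are never perturbed, and their collusion is permanent.

Three ideas are borrowed. Holding actions fixed by inertia while the signals run through all their values is the device of Matsushima (1998a). Comparing paths by the number of errors they need is the method of Kandori, Mailath and Rob (1993) and Young (1993), although we must bound absorption probabilities instead of a stationary distribution. The contrast between public and independent signals is familiar from repeated games with patient players (Matsushima (1991), Mailath and Morris (2002)).

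Section 2 gives an example. Section 3 presents the model and Theorem 1, which Section 4 proves. Section 5 establishes the threshold, and Section 6 discusses the scope of the results.

## 2. An Example

Two firms choose between a low price $L$ and a high price $H$. The low price is strictly dominant and maximin (see Figure 1).

| | rival $L$ | rival $H$ |
|---|---|---|
| own $L$ | 2 | 4 |
| own $H$ | 0 | 3 |

*Figure 1: The True Payoffs*

In every period each firm's signal of the rival's price is false with probability $e$. Both signals are false with probability $r$, where $0<e^2\le r\le e\le 1/4$.

The evaluation $v(a,\phi)$ starts at the true payoff and is replaced by the latest payoff obtained with price $a$ and signal $\phi$. A firm repeats her price with probability $\eta\in(0,1)$. Otherwise she chooses the price with the higher evaluation at her latest signal. These are the choices made by the rule of Matsushima (1998a, Section 2) when the latest signal has weight at least $0.9$. Both firms start at $L$.

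At $(L,L)$, a false signal sets $v(L,H)=2$, so the firm wishes to switch to $H$. Two events are decisive.

i) *Both firms err and both switch.* If both still have $v(L,L)=2$, then $(H,H)$ is chosen forever. Each firm eventually evaluates $H$ by 3 and $L$ by 2 at both signals, and so regards $H$ as strictly dominant.

ii) *One firm switches alone, and errs again while she is undercut.* Then both her evaluations of $H$ are zero. The rival does not follow, because she records 4 under whichever signal she observes. The first firm therefore abandons $H$ forever. The rival risks the same fate whenever she tries $H$, so $(L,L)$ is chosen in the long run.

Divide time into cycles, each ending with a period of $(L,L)$ and true signals, or with a decisive event. The expected remaining length of a cycle is always bounded by a constant depending only on $\eta$. Hence a cycle contains a double error with probability $O(r)$, and errors in two different periods with probability $O(e^2)$.

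Event i), with both $v(L,L)$ equal to 2, has probability at least $(1-\eta)^2r$ in each cycle. Event ii) has probability at least $\eta(1-\eta)e^2$. Both event ii) and the other case of event i) need errors in two different periods.

It follows that the probability of *not* settling on $(H,H)$ is of exact order $e^2/r$. With independent errors, $r=e^2$, both outcomes keep probability bounded away from zero. If $r/e^2\to\infty$, the strictly dominated price prevails.

With many prices this reasoning is insufficient. A firm may leave a low price while still remembering a gain from undercutting with it. A later false signal then starts a price war, which restores other memories and undoes the earlier progress. The general proof must control these relapses.

## 3. Assumptions and the Basic Theorem

There are $n\ge2$ players, each with the action set $A=\{1,\dots,k\}$. Player $i$ obtains $u_i(a)$ at the profile $a\in A^n$. She is *undercut* if $a_i>\min_j a_j$. Let $\mathbf y=(y,\dots,y)$ and $d_i(y)\equiv u_i(\mathbf y)$.

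**Assumption 1:** There exists $m\in\{2,\dots,k\}$ such that, for every $i$,
$$d_i(1)<\dots<d_i(m),\qquad d_i(y)<d_i(m)\ \text{ for } y>m.$$
Moreover, $u_i(a)<d_i(\min_j a_j)$ if player $i$ is undercut, and $u_i(a)\ge d_i(a_i)$ if she is not.

We call such a game an *undercutting game*. Action $m$ is the best common action. Action 1 is the unique maximin action, because it guarantees $d_i(1)$ and every other action earns less against $\mathbf 1$.

The leading example is Bertrand competition. The firms with the lowest price $y$ share equally an industry profit $\pi_y>0$, which increases strictly up to the unique monopoly price $m$. The prisoner's dilemma, the traveler's dilemma and the minimum effort game are other examples.

At the end of each period, player $i$ observes her payoff and a signal $\phi_i\in A^{n-1}$. The signal is *true* if $\phi_i=a_{-i}$, and *false* otherwise. She has payoff evaluations $v_i(b,\phi)$ and probability evaluations $\delta_i^{(b)}(\phi)$. A *maximizer* is an action $b$ which maximizes $\sum_\phi\delta_i^{(b)}(\phi)v_i(b,\phi)$.

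Her evaluations and choice probabilities depend only on her own past actions, payoffs and signals. Given the history, the players choose independently. The profile in period 1 is arbitrary.

**Assumption 2:** There exists $\eta>0$ such that, after period 1, each player repeats her last action with probability at least $\eta$, chooses a maximizer with probability at least $\eta$, and chooses no other action.

**Assumption 3:** Initially $v_i(b,\phi)=u_i(b,\phi)$. In each period only $v_i(a_i,\phi_i)$ is revised. It moves towards the obtained payoff by a fraction in $[\alpha,1]$ of the distance, where $\alpha\in(0,1]$.

The fraction may depend on the player and her history, and $\alpha$ may be small.

Fix $\gamma>0$ such that every strict inequality in Assumption 1 holds with a margin of at least $3\gamma$. Let $R$ be the difference between the largest and the smallest payoff.

**Assumption 4:** Every $\delta_i^{(b)}$ gives weight at least $\theta$ to player $i$'s latest signal, where $2(1-\theta)R<\gamma$.

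The rule in Matsushima (1998a, Section 2), started from the true payoffs and with $\theta$ close to one, satisfies Assumptions 2 through 4.

The next two assumptions hold conditionally on every history and current profile. Fix $\kappa\in(0,1]$, and let $0<\rho\le\varepsilon\le1/2$.

**Assumption 5:** The probability that some signal is false is at most $\varepsilon$. Each player observes each signal with probability at least $\kappa\varepsilon$.

The *cue* is the event that every player observes $(m,\dots,m)$.

**Assumption 6:** The probability that two or more players observe false signals is at most $\rho$. The cue has probability at least $\kappa\rho$.

For example, suppose that a public report of the profile is replaced by a uniformly random profile with probability $\varepsilon$. Then both assumptions hold with $\rho=\varepsilon$ and $\kappa=k^{-n}$.

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They depend only on the game, $\gamma$, $\alpha$, $\eta$ and $\kappa$.

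**Theorem 1:** *Suppose that Assumptions 1 through 6 hold, and that either $n\ge3$ or $\rho=\varepsilon$. Then there is an event of probability at least*
$$1-C\varepsilon^2/\rho$$
*on which all players choose $m$ from some period on. The expected number of periods, counted on this event, in which somebody chooses an action below $m$ is at most $C/\rho$.*

Theorem 1 says that the players pass over every lower action and also come back from every higher one. No player is patient, and no punishment supports the outcome.

## 4. Proof of the Basic Theorem

The *level* of a profile is $\ell(a)\equiv\min\{a_1,\dots,a_n,m\}$. The level of a history is that of its last profile. By Assumption 1, if $a_i>\ell(a)$ and either player $i$ is undercut or $a$ is constant, then
$$u_i(a)\le d_i(\ell(a))-3\gamma. \tag{1}$$
In particular, (1) holds for a player with the highest action whenever that action exceeds the level.

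If $\phi$ is player $i$'s latest signal, her subjective expected payoff from $b$ is within $(1-\theta)R$ of $v_i(b,\phi)$. Hence every maximizer $b$ satisfies
$$v_i(b,\phi)>v_i(b',\phi)-\gamma\quad\text{for all }b'\in A. \tag{2}$$

We use the following terms.

- A period is a *conflict* if its level is below $m$ and its profile is not constant.
- An *accident* is a conflict in which some signal is false. Let $T\le\infty$ be the first accident. A history without an accident is *sound*.
- A period is *idle* if it repeats the preceding profile, this profile is constant, and all signals are true. Otherwise it is *active*.
- A history is *calm at $y$* if its last profile is $\mathbf y$ and its last signals are true.
- Action $y$ is *flat* if $|v_i(y,\phi)-d_i(y)|\le\gamma$ for all $i$ and $\phi$.
- A period is a *correction* if some player whose action exceeds the level observes the true signal and obtains a payoff more than $\gamma$ below the corresponding evaluation.

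Choose a positive integer $s^*$ with $(1-\alpha)^{s^*}R\le\gamma$, and let $Q\equiv nk^ns^*$. We record two facts.

**(F1)** A run of periods of the same level $y$, in which the players above $y$ observe only true signals, contains at most $Q$ corrections. Indeed, the evaluations of actions above $y$ move only towards the true payoffs, and each is within $\gamma$ of the truth after $s^*$ revisions.

**(F2)** Every period is active with conditional probability at least $\kappa\varepsilon$. Hence the expected number of periods between two stopping times is at most $1/(\kappa\varepsilon)$ times the expected number of active ones.

The first lemma says that only an accident can erase the gain from a common action.

**Lemma 2:** *At a sound history, $v_i(y,\phi)\ge d_i(y)$ whenever $y\le m$ and $\min\phi\ge y$. If such a $\phi$ is player $i$'s latest signal, then every maximizer $b$ satisfies $v_i(b,\phi)>d_i(y)-\gamma$.*

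**Proof:** The first inequality holds initially. Suppose that $v_i(y,\phi)$ is revised. If the signal is true, player $i$ is not undercut. If it is false, the period is not a conflict, so the profile is constant or has level $m$. Since $y\le m$, she is again not undercut. In both cases her payoff is at least $d_i(y)$. The second statement follows from (2).

Q.E.D.

We will show that the expected number of conflicts before $T$ is $O(\varepsilon/\rho)$. To bound probabilities from below we use *plans*. A plan is a sequence of steps, each chosen in view of the history. A step requires a certain outcome, and *succeeds* if that outcome occurs. Plans only describe events and do not alter the process. There are three kinds of step.

*Hold:* In the next period all players repeat their actions, and all signals are true.

*Move:* In the next period specified players choose maximizers, the others repeat their actions, and all signals are true.

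*Wait for $(i,\phi)$:* This step starts at a calm history at which $\phi$ is a false signal for player $i$, and lasts until the next active period. It requires one of two outcomes in that period. Either exactly one player changes her action and all signals are true, or nobody changes and player $i$ observes $\phi$.

A hold or a move succeeds with probability at least $\eta^n/2$. At any history during a wait, let $q$ be the probability that somebody changes her action. Exactly one player does so with probability at least $\eta^{n-1}q$. The next period is therefore active with probability at most $q+(1-q)\varepsilon$, and has the required form with probability at least $q\eta^{n-1}/2+(1-q)\kappa\varepsilon$. Thus a wait succeeds with probability at least $\min\{\eta^{n-1}/2,\kappa\}$.

Consequently, a plan of at most $C$ steps succeeds with probability at least $c$, and contains at most $C$ active periods.

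We also use a special *wait for the cue*, defined in the same way at a calm history of level below $m$. By the same calculation it succeeds with probability at least $c\rho/\varepsilon$.

**Lemma 3:** *From every sound history of level $y$, there is a plan of at most $C$ ordinary steps with the following properties when it succeeds. No accident occurs, the level never exceeds $y$, and every change of action follows a period of true signals. The plan stops either in the first period of level below $y$, or at a calm history at $y$ at which $y$ is flat.*

**Proof:** Begin with a hold. Stop as soon as the level falls below $y$, and until then apply the following rules.

a) If the last profile is not $\mathbf y$, let one player with the highest action move.

b) If the last profile is $\mathbf y$, go through the following *list*. First hold $s^*$ times. Then, for every $i$ and every false $\phi$, perform $s^*$ times a wait for $(i,\phi)$ followed by a hold. If a wait ends with a change of action, abandon the list and apply the rules afresh. If the list is completed, stop.

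A completed list makes $y$ flat. False signals occur only at $\mathbf y$, and each is followed by a hold. Only one player changes at a time, and if $y<m$ somebody else stays at $y$. This proves everything except the bound on the number of steps.

Consider a move, or a wait which ends with a change. Some player $i$ chooses a maximizer $b$ after the true signal $a_{-i}$, and observes this signal again. If $b$ is below her last action, the sum of all actions decreases.

Otherwise $b>y$, and $b$ is the highest action of a profile of level $y$. Her payoff is at most $d_i(y)-3\gamma$ by (1), whereas her evaluation exceeds $d_i(y)-\gamma$ by Lemma 2. So the period is a correction.

By (F1) there are at most $Q$ corrections. Before, between and after them, the sum of actions can decrease at most $nk$ times in a row. Since the list has bounded length, so has the plan.

Q.E.D.

Let $x<m$. A *good cue at $x$* is a period with profile $\mathbf x$ in which the cue occurs and at whose end $x$ is flat.

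We say that $x$ is *closed* at a sound history if the level exceeds $x$ and there exists $z\in\{x+1,\dots,m\}$ such that, for every $i$,
$$v_i(x,\phi)\le d_i(x)+\gamma\quad\text{for all }\phi, \tag{3}$$
$$v_i(z,\phi)\ge d_i(z)-\gamma\quad\text{whenever }\min\phi\le x. \tag{4}$$

**Lemma 4:** *From a sound history ending with a good cue at $x$, there is a plan of at most $C$ ordinary steps during which, when it succeeds, nobody chooses $x$, and at whose end either the level is below $x$ or $x$ is closed. Once $x$ is closed, it is not chosen again until after an accident or a period of level below $x$.*

**Proof:** Let all players move. While (3) holds, Lemma 2 shows that $x$ is not a maximizer after any signal $\phi$ with $\min\phi>x$, because $d_i(x+1)-\gamma>d_i(x)+\gamma$. So all players leave $x$.

If the level is now above $x$, apply Lemma 3, and apply it again whenever the level falls but stays above $x$. Every change of action follows a true signal with minimum above $x$, so nobody chooses $x$. After at most $m$ applications, either the level is below $x$, or the history is calm at some flat $z\in\{x+1,\dots,m\}$. In the latter case $x$ is closed.

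Now suppose that $x$ is closed. At every signal $\phi$, some action has an evaluation of at least $d_i(x)+2\gamma$. It is $x+1$ if $\min\phi>x$, and $z$ otherwise. By (2) and (3), nobody chooses $x$ in the next period.

Suppose that this period has level above $x$ and is not an accident. Then (3) is unaffected. An evaluation in (4) can be revised only after a false signal, hence not in a conflict. The player concerned is then not undercut, and obtains at least $d_i(z)$. Thus $x$ remains closed.

Q.E.D.

The next lemma is the source of the threshold. Although the cue is rare, the players have a fixed chance of making progress at level $x$ before they leave it upwards.

A *phase at $x$* starts at a sound history of level $x<m$. It ends with the first period which has a different level, or is an accident, a correction, or a good cue. It ends *badly* if the level rises, and *well* otherwise.

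**Lemma 5:** *Under the hypotheses of Theorem 1, a phase ends almost surely, contains at most $C\varepsilon/\rho$ active periods in expectation, and ends well with probability at least $c$.*

**Proof:** From any history in the phase, use the initial hold and rule a) of Lemma 3. With probability at least $c$, within $C$ periods the history is calm at $x$ or the phase has ended well. By repetition, the expected time until a calm history or the end of the phase is at most $C$. It therefore suffices to treat a phase which starts at a calm history.

Divide the phase into *rounds*, each starting at a calm history. In a round we follow the list of Lemma 3 and then wait for the cue, stopping at the first change of action. If a step fails, the round continues until the history is calm again. The round is cut short when the phase ends.

If all steps succeed, there is a fall of the level, a correction, or a good cue, with no earlier rise. So the conditional probability $w$ that the phase ends well in a given round satisfies
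$$w\ge c\rho/\varepsilon. \tag{5}$$
Hence the expected number of rounds is at most $C\varepsilon/\rho$. A round contains at most $C$ active periods in expectation, and by (F2) its expected length is at most $C/\varepsilon$. This proves the first two assertions. If $\rho=\varepsilon$, then (5) proves the third.

Let $n\ge3$. Call a period *irregular* if

i) a player whose preceding signal was true switches to an action above $x$, or

ii) two or more signals are false.

Before the first irregular period of a round, at most one player is above $x$. Indeed, after a regular period with profile $\mathbf x$, at most one player has a false signal, and only she can switch upwards. After a period with one player above $x$, all signals are true unless an accident has ended the phase, so nobody can switch to an action above $x$. A bad ending therefore requires an irregular period in the round.

By Assumption 6 and (5), a round contains a period of type ii) with probability at most $\rho\cdot C/\varepsilon\le Cw$.

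Next consider a history of the round with no irregular period so far. For each player $i$ whose latest signal is true, let $p_i$ be the probability that she switches to an action above $x$. The next period is of type i) with probability at most $\sum_ip_i$.

Since $n\ge3$ and at most one player is above $x$, every player has an opponent at $x$. Suppose that player $i$ makes such a switch, the others repeat their actions, and all signals are true. By (1) and Lemma 2, this period is a correction. So the next period is a correction with probability at least $(\eta^{n-1}/2)\sum_ip_i$, and such a correction ends the phase well. Summing over histories, the first irregular period of the round is of type i) with probability at most $Cw$.

Thus a round ends the phase badly with probability at most $Cw$. Summing over rounds, the phase ends well with probability at least $1/(1+C)$.

Q.E.D.

**Proof of Theorem 1:** *Trials.* A *trial at $x<m$* begins with a phase at $x$, and proceeds according to the first applicable rule.

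- If the level rises, the trial fails.
- If the level falls or an accident occurs, the trial succeeds.
- After a correction, a new phase begins.
- After a good cue, we follow the plan of Lemma 4. The trial fails at the first failing step, and succeeds if there is none.

By (F1), a trial has at most $Q+1$ phases. By Lemmas 4 and 5, it succeeds with conditional probability at least $c$, and contains at most $C\varepsilon/\rho$ active periods in expectation. During one trial the level rises from $x$ at most once.

Start a trial at $x$ at the end of every period $t<T$ of level $x$, unless a trial at $x$ is still running. Let $K_x$ be the number of these trials and $S_x$ the number of successes. Then $E[S_x]\ge cE[K_x]$.

Suppose that a successful trial at $x$ is followed by another trial at $x$. By Lemma 4, between their starting dates the level falls from at least $x$ to below $x$. Between any two such falls, it rises from some $y<x$, and each trial at $y$ accounts for at most one such rise. Hence
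$$S_x\le2+\sum_{y<x}K_y.$$
By induction on $x$, $E[K_x]\le C$ for every $x<m$.

*Accidents.* Let $N$ be the number of active periods before $T$ with level below $m$. Each of them starts a trial or lies in one, so $E[N]\le C\varepsilon/\rho$. Every conflict is active, and is an accident with conditional probability at most $\varepsilon$. Therefore
$$\Pr(T<\infty)\le\varepsilon(1+E[N])\le C\varepsilon^2/\rho.$$

An active period is followed by at most $1/(\kappa\varepsilon)$ idle periods in expectation, all of the same level. So the expected number of periods before $T$ with level below $m$ is at most $C/\rho$. In particular, on $\{T=\infty\}$ the level is eventually $m$, almost surely.

*Actions above $m$.* Fix $t_0$. Let $Z$ be the event that an accident occurs, or some period $t\ge t_0$ has level below $m$, or the profile is eventually always $\mathbf m$. We show that the conditional probability of $Z$ has a positive lower bound, possibly depending on $\varepsilon$, at all histories of length at least $t_0$.

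It suffices to start from a sound history of level $m$ and to apply the following rules until the level falls.

a) If the last profile is not $\mathbf m$, take a player $i$ with the highest action $b>m$. Require that all players repeat their actions while she observes every signal $s^*$ times, ending with $(m,\dots,m)$. By (1), all her evaluations of $b$ are then at most $d_i(m)-2\gamma$. *Mark* her action $b$. Next require that she chooses a maximizer while the others repeat their actions. By Lemma 2, she chooses an unmarked action.

b) If the last profile is $\mathbf m$, require that it is repeated while each player in turn observes every signal $s^*$ times. Then $m$ is flat. Require nothing more until somebody changes her action. Meanwhile $m$ stays flat and is evaluated above every marked action at every signal, so any new action is unmarked.

A marked action is never chosen again. Hence rule a) is used at most $n(k-m)$ times, and rule b) at most once more than that. Requirements are thus imposed in a bounded number of periods, and each is met with conditional probability at least $\eta^n\kappa\varepsilon$. If all are met, $Z$ occurs.

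By Lévy's zero-one law, $\Pr(Z)=1$. Since $t_0$ is arbitrary, almost surely on $\{T=\infty\}$ the profile is eventually always $\mathbf m$.

Q.E.D.

## 5. Characterization of the Threshold

This section shows that the maximin prediction returns when the errors are nearly independent. We replace Assumption 6 with the following, where $\sigma\in[0,1]$.

**Assumption 7:** Conditionally on every history and current profile, and for every $r\in\{1,\dots,n-1\}$, the probability that at least $r$ players observe false signals is at most $\varepsilon^r+\sigma$.

**Theorem 6:** *Suppose that Assumptions 1 through 5 and 7 hold, that $n\ge4$, and that the profile in period 1 is $\mathbf 1$. Then all players choose the maximin action 1 from some period on, with probability at least*
$$1-C\left(\varepsilon^{n-3}+\sigma/\varepsilon^2\right).$$

**Proof:** Let $F$ be the first period in which at least $n-1$ players are above 1. Before $F$, every player has an opponent at 1, so every action $b>1$ earns at most $d_i(1)-3\gamma$. By Assumption 3, up to the choices in period $F$ we have
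$$v_i(1,\phi)\ge d_i(1)\ \text{ for all }\phi,\qquad v_i(b,\phi)\le d_i(1)-3\gamma\ \text{ if } b>1\text{ and }\min\phi=1.$$
By (2), action 1 is the only maximizer after a true signal.

Let $X$ be the number of pairs $(i,t)$ such that $t<F$ and player $i$ is above 1 in period $t$. Fix $i$ and $b>1$. Whenever she chooses $b$, she observes any prescribed signal with probability at least $\kappa\varepsilon$. So before $F$ she chooses $b$ at most $C/\varepsilon$ times in expectation until she has observed every signal $s^*$ times with it.

From then on, until $F$, all her evaluations of $b$ are at most $d_i(1)-2\gamma$. She leaves $b$ within $1/\eta$ further periods in expectation and does not return. Hence $E[X]\le C/\varepsilon$. On $\{F=\infty\}$, therefore, the profile is almost surely eventually $\mathbf 1$. It remains to bound $\Pr(F<\infty)$.

An *episode* begins in period $t+1\le F$ if the profile is $\mathbf 1$ in period $t$ but not in period $t+1$. It lasts until the profile returns to $\mathbf 1$ or period $F$ arrives. There are at most $X+1$ episodes.

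In any period of an episode before $F$, with probability at least $\eta^n/2$ all signals are true and all players then choose 1. So the expected number of remaining periods of the episode before $F$ is at most $2\eta^{-n}$.

Condition on the history up to the actions in such a period. Let $f_r$ be the supremum of the probability that at least $r$ more false signals are observed in the episode before $F$, and let $f_0=1$. Splitting at the first period with a false signal gives, for $r\le n-1$,
$$f_r\le2\eta^{-n}\sum_{j=1}^{r}(\varepsilon^j+\sigma)f_{r-j}.$$
By induction, $f_r\le C(\varepsilon^r+\sigma)$.

Now condition on the history up to the actions in a period $t<F$ with profile $\mathbf 1$. Let $p_i(\phi)$ be the probability that player $i$ leaves action 1 in period $t+1$ if she observes $\phi$ in period $t$. It does not depend on the others' signals, and is zero if $\phi$ is true. Let $p\equiv\max_{i,\phi}p_i(\phi)$. By Assumption 5, an episode begins in period $t+1$ with probability at least $\kappa\varepsilon p$.

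If this episode reaches $F$, then at least $n-1$ false signals are observed in periods $t,\dots,F-1$, and at least one of them in period $t$. So the probability that an episode begins in period $t+1$ and reaches $F$ is at most
$$np\sum_{j=1}^{n-1}(\varepsilon^j+\sigma)f_{n-1-j}\le Cp(\varepsilon^{n-1}+\sigma).$$
This is at most $C(\varepsilon^{n-2}+\sigma/\varepsilon)$ times the probability that an episode begins. Summing over $t$,
$$\Pr(F<\infty)\le C(\varepsilon^{n-2}+\sigma/\varepsilon)(1+E[X])\le C(\varepsilon^{n-3}+\sigma/\varepsilon^2).$$

Q.E.D.

The two bounds meet in the following signal structure. In each period, with probability $\sigma$, a *common shock* reports one uniformly random profile to all players. Otherwise each player's signal is independently replaced by a uniformly random signal with probability $e>0$.

**Theorem 7:** *Suppose that Assumptions 1 through 4 hold, that $n\ge4$, and that the profile in period 1 is $\mathbf 1$. Let $e$ and $\sigma$ tend to zero in this signal structure. If $\sigma/e^2\to\infty$, the probability that all players eventually always choose $m$ tends to one. If $\sigma/e^2\to0$, the probability that they eventually always choose 1 tends to one.*

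**Proof:** Assumptions 5 and 7 hold with $\varepsilon=\sigma+ne$ and $\kappa=1/(2nk^n)$. The second statement follows from Theorem 6.

If $\sigma\ge(ne)^2$, Assumption 6 holds with $\rho=\min\{2\sigma,\varepsilon\}\ge\sigma$. Then $\varepsilon^2/\rho\le2\sigma+2n^2e^2/\sigma$, and the first statement follows from Theorem 1.

Q.E.D.

For instance, $\sigma=e^{3/2}$ leads to the monopoly price and $\sigma=e^{5/2}$ to the lowest price. In both cases monitoring is almost perfect, and the common shock causes a vanishing fraction of the errors.

## 6. Discussions

### 6.1. Perfect Monitoring

If signals are always true, the evaluations remain correct. Consider Bertrand competition with $\pi_{y-1}>\pi_y/n$ for $2\le y\le m$, and let $\theta$ be so close to one that every maximizer is a true best response to the latest signal.

At every profile other than $\mathbf 1$, all best responses of a firm with the highest price are below that price. The profile $\mathbf 1$ is absorbing. So the firms almost surely settle on the lowest price. Under public monitoring, therefore, the limit outcome jumps from the monopoly price to the lowest price at $\varepsilon=0$.

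### 6.2. Initial Evaluations

The proof of Theorem 1 uses the correctness of the initial evaluations only to start the induction in Lemma 2. The theorem therefore holds for any initial evaluations which satisfy the first inequality of that lemma, once $R$ is enlarged to cover them and $C$ is allowed to depend on $R$. Optimistic initial evaluations are one such case.

### 6.3. Further Remarks

The results concern the limit of small errors in a fixed game. Our constants grow very rapidly with $n$, $k$ and $1/\alpha$, and give no useful numerical estimates. Assumption 4 excludes forecasts which average over many past signals.

The threshold is proved to be sharp for four or more players. For three players we have proved only that $\rho/\varepsilon^2\to\infty$ is sufficient. For two players and $\rho=o(\varepsilon)$ we have treated only the example of Section 2. The proof of Lemma 5 does not cover that case, because a single player who raises her price then changes the lowest price faced by her opponent.
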